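# How Much Momentum Has to Be Lost? The Exact Stability Threshold of the Stochastic Gradient-Momentum Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum and data subsampling are routinely combined when machine learning models are trained. The stochastic gradient-momentum process of Jin, Latz, Liu and Scagliotti describes this combination by a damped particle whose potential is redrawn at random times. Their longtime results require the mass of the particle to tend to zero. In this work, we ask how much mass the particle can keep. We determine the exact curve in the plane of mass and learning rate below which the process is stable on every smooth convex finite sum. The resulting bounds depend on neither the dimension nor the number of samples. Above the curve, we construct strongly convex problems with a common minimiser on which the process diverges exponentially fast, almost surely. The worst potential is the squared hinge. Quadratic potentials have a strictly larger threshold, which we also compute. The proof compares the trajectory of the particle with the proximal path of its starting point.

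**Keywords:** stochastic optimisation, momentum, piecewise-deterministic Markov processes, parametric resonance, Moreau envelope

## 1. Introduction

Large-scale learning algorithms usually see only a small part of the data at a time, and they carry a velocity from one part to the next. These two features interact. Every change of the data changes the potential energy of the optimiser, and inertia can let these changes accumulate. A practitioner therefore needs to know which combinations of momentum and learning rate are safe.

We answer this question exactly for convex problems in a continuous-time model. Below, we describe the model, illustrate the instability in an example, discuss earlier work, and summarise our results.

### 1.1 Optimisation and the stochastic gradient-momentum process

Let $X:=\mathbb R^K$ and $I:=\{1,\dots,N\}$. We consider the problem

$$\min_{\theta\in X}\ \bar\Phi(\theta),\qquad \bar\Phi:=\frac1N\sum_{i\in I}\Phi_i .\tag{1}$$

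A bar always denotes the average over $i\in I$. Latz (2021) modelled stochastic gradient descent for (1) as a gradient flow that switches randomly between the $\Phi_i$. Jin et al. (2022) added momentum and obtained the following process.

**Definition 1.** Fix a mass $m>0$, a friction $\alpha>0$ and a learning rate $\nu>0$. The *index process* $(i(t))_{t\ge0}$ is drawn uniformly from $I$ at time $0$. It is redrawn, independently and uniformly, at the jump times of a Poisson process of intensity $1/\nu$. The *homogeneous stochastic gradient-momentum process* (hSGMP) solves

$$\mathrm dq_t=p_t\,\mathrm dt,\qquad m\,\mathrm dp_t=-\nabla\Phi_{i(t)}(q_t)\,\mathrm dt-\alpha p_t\,\mathrm dt,\qquad q_0,p_0\in X .\tag{2}$$

We have normalised the jump rate $\gamma$ of Jin et al. to $1/N$, so that $\nu$ is the mean time between two draws. For general $\gamma$, replace $\nu$ by $\nu/(\gamma N)$. We study two classes of problems.

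**Assumption 1.** Each $\Phi_i$ is convex with $L$-Lipschitz gradient, and $\bar\Phi$ has a minimiser $\theta_*$.

**Assumption 2.** Assumption 1 holds, and each $\Phi_i$ is a polynomial of degree at most two.

We measure the subsampling noise by $\sigma^2:=\frac1N\sum_i\|\nabla\Phi_i(\theta_*)\|^2$.

### 1.2 Momentum and overshooting

Take $m=\alpha=1$ and the squared hinge $\Phi(\theta)=\frac\kappa2\theta_+^2$ on $\mathbb R$, where $\theta_+:=\max\{\theta,0\}$ and $\kappa>1/4$. A particle released at rest from $\theta=1$ reaches the origin at time

$$T(\kappa):=\frac{\pi-\arctan(2\omega)}{\omega},\qquad \omega:=\sqrt{\kappa-1/4}.\tag{3}$$

Its speed is then $\sqrt\kappa\,e^{-T(\kappa)/2}$. From there on it feels only friction, and it comes to rest at $-\sqrt\kappa\,e^{-T(\kappa)/2}$.

Let $\kappa_0\approx3.045$ be the solution of $\log\kappa=T(\kappa)$. If $\kappa>\kappa_0$, the particle ends up further from the origin than it started. The mirrored potential $\Phi(-\theta)$ then throws it further still. Slow alternation between the two potentials therefore diverges, although their mean is a strongly convex quadratic.

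Thus, the overshoot that lets momentum escape stationary points also limits the admissible mass. We will see that this example, suitably randomised, is the worst one at every learning rate, among all convex potentials in all dimensions.

### 1.3 Stability of momentum-based stochastic optimisation

Without subsampling, (2) is the heavy ball dynamics of Polyak (1964). It converges on convex functions for every mass (Alvarez, 2000). With subsampling, Jin et al. (2022) prove approximation results for hSGMP on bounded time intervals. Their longtime results assume strongly convex $\Phi_i$ and a mass $m(t)\to0$.

The usual tool for a constant mass is a common quadratic Lyapunov function, as in the analysis of kinetic Langevin diffusions by Dalalyan and Riou-Durand (2020). Under Assumption 1, this requires $mL\le\alpha^2$, and it makes no use of the randomness of the switching.

The second moments of a given linear oscillator with Poisson-switched frequency can be computed exactly (Bourret et al., 1973; Brissaud and Frisch, 1974). Random switching can destabilise stable linear flows (Benaïm et al., 2014), and it may do so only at intermediate rates (Lawley et al., 2014). The pumping mechanism in Subsection 1.2 is the classical worst case for the scalar damped Hill equation; see Yakubovich and Starzhinskii (1975) for that theory. We do not claim the number $\kappa_0$ as new.

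In discrete time, Sebbouh et al. (2021) give sufficient conditions for the convergence of the stochastic heavy ball method on convex problems. Exact stability conditions are known for particular data models, notably least squares (Paquette and Paquette, 2021; Everett and Paquette, 2026). For the deterministic method, quadratics are not the worst case (Lessard et al., 2016), and Pasechnyuk-Vilensky and Takáč (2026) have characterised the region of convergence on smooth strongly convex functions. Li (2026) studies exit times of momentum methods that reuse each batch for a random number of steps.

To our knowledge, the stability region of hSGMP has not been determined under either of our assumptions.

### 1.4 Contributions and main results

The answer depends on two dimensionless numbers,

$$\kappa:=\frac{mL}{\alpha^2},\qquad r:=\frac{m}{\alpha\nu}.$$

Define $\kappa_{\mathrm c}(r)$ as the solution $k>1/4$ of

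$$\boxed{\;k\Big(\frac{r}{2+r}+e^{-(1+r)T(k)}\Big)=1+r\;}\tag{4}$$

The function $T$ decreases from $\infty$ to $0$, so this solution exists and is unique. Omitting the exponential gives the larger number

$$\kappa_{\mathrm q}(r):=\frac{(1+r)(2+r)}{r}=r+3+\frac2r .$$

Our contributions are the following.

- We prove stability below these curves.

  **Theorem 6 (informal).** *Let Assumption 1 hold with $\kappa<\kappa_{\mathrm c}(r)$, or Assumption 2 with $\kappa<\kappa_{\mathrm q}(r)$. Then the time-averaged expected optimality gap is $O(1/t+\sigma^2)$, with constants independent of $K$ and $N$. If $\bar\Phi$ is strongly convex, the second moments of hSGMP stay bounded. If $\sigma=0$, then $q_t$ converges to a minimiser almost surely.*

- We prove that both curves are exact.

  **Theorem 9 (informal).** *On the respective curve, the dimension-free bound fails. Above it, there are strongly convex $\Phi_i$ with a common minimiser for which hSGMP diverges exponentially fast, almost surely.*

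- We identify the masses and learning rates that are always safe.

  **Corollary 10 (informal).** *A mass is safe for all learning rates if and only if $mL\le\kappa_0\alpha^2$. For quadratic potentials, the condition is $mL<(3+2\sqrt2)\alpha^2$. A learning rate is safe for all masses if and only if $\nu\le\alpha/L$.*

| $r$ | $\downarrow0$ | $0.5$ | $1$ | $2$ | $5$ | $10$ |
|---|---|---|---|---|---|---|
| $\kappa_{\mathrm c}(r)$ | $3.04$ | $3.57$ | $4.09$ | $5.11$ | $8.13$ | $13.12$ |
| $\kappa_{\mathrm q}(r)$ | $\infty$ | $7.5$ | $6$ | $6$ | $8.4$ | $13.2$ |

*Table 1: Rounded values of the two thresholds. They are not used in the proofs.*

The rest of the article has four sections. Section 2 treats the motion between two draws and contains the central inequality. We prove stability in Section 3 and divergence in Section 4, and we conclude in Section 5. Two standard auxiliary results are given in Appendix A.

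## 2. Momentum with a fixed sample

We measure time in units of $m/\alpha$ and multiply the potentials by $m/\alpha^2$. Then mass and friction equal $1$, the gradients are $\kappa$-Lipschitz, and the draws have intensity $r$. All proofs use these units. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $r$.

In this section, $\Psi:X\to\mathbb R$ is convex with $\kappa$-Lipschitz gradient, $\Psi(0)=0$ and $\nabla\Psi(0)=0$. For $\zeta\in X$, we consider

$$\dot q_t=p_t,\qquad \dot p_t=-p_t-g_t-\zeta,\qquad g_t:=\nabla\Psi(q_t).\tag{5}$$

The energy $\frac12\|p_t\|^2+\Psi(q_t)$ has derivative at most $\|\zeta\|^2/4$. Hence solutions grow at most polynomially, and all discounted integrals below converge.

As is common for heavy ball methods (see, e.g., Sebbouh et al., 2021), we follow the point $z:=q+p$ at which the particle would stop if the force were removed. It satisfies $\dot z_t=-g_t-\zeta$. Let $\tau$ be exponentially distributed with rate $r$. Integrating by parts and using $g_t\cdot p_t=\frac{\mathrm d}{\mathrm dt}\Psi(q_t)$, we obtain

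$$\tfrac12\mathbb E\|z_\tau\|^2=\tfrac12\|z_0\|^2+\Psi(q_0)-J-\frac{\zeta\cdot z_0}{r}+\frac1r\int_0^\infty e^{-rt}\zeta\cdot(g_t+\zeta)\,\mathrm dt,\tag{6}$$

where

$$J:=\int_0^\infty e^{-rt}\big(g_t\cdot q_t+r\Psi(q_t)\big)\,\mathrm dt\ge0 .$$

Our goal is to show that $J$ exceeds $\Psi(q_0)$ up to a term of the form $\nabla U(q_0)\cdot p_0$. Such a term is harmless, since its average over the samples is a time derivative along hSGMP.

### 2.1 The damped oscillator

Put $\phi(t):=1-e^{-t}$. For $\zeta=0$, variation of constants gives

$$q_t=q_0+\phi(t)p_0-\int_0^t\phi(t-s)g_s\,\mathrm ds,\qquad p_t=e^{-t}p_0-\int_0^te^{s-t}g_s\,\mathrm ds.\tag{7}$$

For $k>0$, let $x$ solve $\ddot x+\dot x+kx=0$ with $x_0=1$ and $\dot x_0=0$. Put $v:=-\dot x$. Then $\dot v=kx-v$, and (7) becomes

$$k\int_0^t\phi(t-s)x_s\,\mathrm ds=1-x_t,\qquad k\int_0^te^{s-t}x_s\,\mathrm ds=v_t.\tag{8}$$

If $k>1/4$ and $\omega=\sqrt{k-1/4}$, then

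$$x_t=e^{-t/2}\Big(\cos\omega t+\frac{\sin\omega t}{2\omega}\Big),\qquad v_t=\frac k\omega e^{-t/2}\sin\omega t .$$

Thus $T=T(k)$ is the first zero of $x$, we have $v>0$ on $(0,T]$, and $v_T^2=ke^{-T}$. The first lemma shows where the two thresholds come from.

**Lemma 2.** *Let either $k>1/4$, $S=T(k)$ and $\epsilon=e^{-(1+r)T(k)}$, or $k>0$, $S=\infty$ and $\epsilon=0$. Write $[f]:=\int_0^Se^{-rt}f_t\,\mathrm dt$. Then*

$$2[xv]=1-r[x^2],\qquad [v^2]=k[x^2]-(1+r)[xv],\tag{9}$$

$$[x^2]-\frac1{2+r}=\frac{2}{(1+r)(4k+r(2+r))}\Big(1+r-k\Big(\frac r{2+r}+\epsilon\Big)\Big).\tag{10}$$

*In particular, $(2+r)[x^2]-1$ has the sign of $\kappa_{\mathrm c}(r)-k$ in the first case and of $\kappa_{\mathrm q}(r)-k$ in the second.*

**Proof.** Integrating the derivatives of $e^{-rt}x^2$ and $e^{-rt}xv$ over $[0,S)$ gives (9). Integrating

$$\frac{\mathrm d}{\mathrm dt}(e^{-rt}v^2)=e^{-rt}v\big(2kx-(2+r)v\big)\tag{11}$$

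gives $k\epsilon=2k[xv]-(2+r)[v^2]$. Let $d$ denote the left-hand side of (10). Inserting (9), we find

$$k\epsilon=1+r-\frac{kr}{2+r}-\frac{1+r}{2}\big(4k+r(2+r)\big)d .$$

This is (10). ∎

Next, we use the critical oscillator to construct two weight functions.

**Lemma 3.** *Let $k=\kappa_{\mathrm c}(r)$ and $T=T(k)$. There is a non-negative $A\in\mathcal C^1([0,T])$ with $A_T=0$ such that $w_t:=(1+r)e^{-rt}+\dot A_t$ is positive on $[0,T]$. Moreover, with $H(t,s):=w_t\phi(t-s)+A_te^{s-t}$, we have*

$$\xi_s:=e^{-rs}x_s-A_sv_s=k\int_s^Tx_tH(t,s)\,\mathrm dt\qquad(0\le s\le T),\tag{12}$$

$$A_0+\int_0^Tw_tx_t\,\mathrm dt=1.\tag{13}$$

**Proof.** We first define the weights and check their signs. By Lemma 2, we have $[x^2]=[xv]=1/(2+r)$ and $[v^2]=(k-1-r)[xv]$. In particular, $k>1+r$. For $t\in(0,T]$, set

$$B_t:=\frac r{v_t^2}\int_0^te^{-rs}v_s\big((k-1-r)x_s-v_s\big)\,\mathrm ds .$$

Then $B_T=0$. Since $v_t\sim kt$ as $t\downarrow0$, the function $B$ extends continuously to $0$.

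The ratio $v/x$ has derivative $(v/x)^2-v/x+k>0$, so it increases from $0$ to $\infty$ on $[0,T)$. Hence the integrand above is first positive and then negative. Its total integral is zero, and therefore $B\ge0$.

By (4), we have $k-1-r\le 2k/(2+r)$. Comparison with (11) gives $B_t\le re^{-rt}/(2+r)$. Now put

$$A_t:=\int_t^Te^{t-s}(e^{-rs}+B_s)\,\mathrm ds\ge0 .$$

Then $\dot A=A-e^{-rt}-B$, and so $w=re^{-rt}+A-B>0$.

We turn to (12) and denote its right-hand side by $\tilde\xi_s$. Differentiation gives

$$\tilde\xi-\dot{\tilde\xi}=kAx+k\int_t^Tw_sx_s\,\mathrm ds,\qquad \xi-\dot\xi=kAx+\Lambda,$$

where $\Lambda:=(1+r)e^{-rt}x-(A+B)v$. We have $\Lambda_T=0$. On $(0,T]$, we compute

$$\dot\Lambda+kwx=re^{-rt}\big((k-1-r)x-v\big)-\dot Bv-2B\dot v .$$

This vanishes by the definition of $Bv^2$. Thus $\Lambda_t=k\int_t^Tw_sx_s\,\mathrm ds$. So $\xi$ and $\tilde\xi$ solve the same linear equation, and both vanish at $T$. This proves (12).

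Finally, we multiply (12) by $x_s$, integrate over $[0,T]$, and use (8). This yields

$$[x^2]=\int_0^T\big(wx-wx^2+2Axv\big)\,\mathrm dt .$$

Integration by parts shows that $\int_0^T wx^2\,\mathrm dt=(1+r)[x^2]-A_0+2\int_0^T Axv\,\mathrm dt$. Hence $A_0+\int_0^T wx\,\mathrm dt=(2+r)[x^2]=1$. ∎

### 2.2 Comparison with the proximal path

We now pass from the oscillator to a general convex potential. Let

$$\Psi^\lambda(\theta):=\min_{y\in X}\Big\{\Psi(y)+\frac{\|y-\theta\|^2}{2\lambda}\Big\}$$

be the Moreau envelope. At each time $t$, we compare $q_t$ with the minimiser $y$ for $\theta=q_0$. We choose $\lambda$ so that the two points coincide for the critical squared hinge released at rest. The gradient of $\Psi$ at $y$ is itself a gradient as a function of $q_0$, and this produces the function $U$.

Weighted sums of convexity inequalities are familiar from performance estimation (Drori and Teboulle, 2014). We estimate the inner products that arise as in the Schur test.

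**Proposition 4.** *Let $k=\kappa_{\mathrm c}(r)$, and let $T,A,w,H$ be as in Lemma 3. Define*

$$\lambda_t:=\frac{1-x_t}{kx_t},\qquad U:=\int_0^TH(t,0)\,\Psi^{\lambda_t}\,\mathrm dt .$$

*Then $U\in\mathcal C^1(X)$, and every solution of (5) with $\zeta=0$ satisfies*

$$\int_0^Te^{-rt}\Big((1+r)\Psi(q_t)+\frac{\|g_t\|^2}{2k}\Big)\mathrm dt\ \ge\ A_0\Psi(q_0)+\int_0^Tw_t\Psi^{\lambda_t}(q_0)\,\mathrm dt+\nabla U(q_0)\cdot p_0 .\tag{14}$$

**Proof.** By Lemma 11(ii) and dominated convergence, $U$ is continuously differentiable, and we may differentiate under the integral. Since $(1+r)e^{-rt}=w_t-\dot A_t$ and $A_T=0$, the left-hand side of (14) equals

$$A_0\Psi(q_0)+\int_0^T\Big(F_t+e^{-rt}\frac{\|g_t\|^2}{2k}\Big)\mathrm dt,\qquad F_t:=w_t\Psi(q_t)+A_t\,g_t\cdot p_t .\tag{15}$$

Fix $t\in(0,T)$, and write $w,A,\lambda$ for $w_t,A_t,\lambda_t$. Let $h:=\nabla\Psi^\lambda(q_0)$ and $y:=q_0-\lambda h$. By Lemma 11(ii), we have $h=\nabla\Psi(y)$ and $\Psi^\lambda(q_0)=\Psi(y)+\frac\lambda2\|h\|^2$. Convexity gives

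$$\Psi(q_t)\ge\Psi(y)+h\cdot(q_t-y),\qquad (g_t-h)\cdot(q_t-y)\ge0 .$$

We use these inequalities with the weights $w$ and $b:=A/(e^t-1)\ge0$, respectively:

$$F_t\ge w\Psi(y)+\big((w+b)h-bg_t\big)\cdot(q_t-y)+A\,g_t\cdot p_t .$$

Now insert (7). Since $b\phi(t)=Ae^{-t}$, the terms in $g_t\cdot p_0$ cancel, and $(w+b)\phi(t)=H(t,0)$. We obtain

$$\begin{aligned}F_t\ge{}& w\Psi(y)+H(t,0)\,h\cdot p_0+(w+b)\lambda\|h\|^2-b\lambda\,g_t\cdot h\\&-(w+b)\int_0^t\phi(t-s)\,h\cdot g_s\,\mathrm ds-\int_0^tG(s)\,g_t\cdot g_s\,\mathrm ds,\end{aligned}\tag{16}$$

where $G(s):=Ae^{s-t}-b\phi(t-s)=b(e^s-1)\ge0$.

All three subtracted inner products have non-negative coefficients. We bound them using

$$g_t\cdot h\le\tfrac12\|g_t\|^2+\tfrac12\|h\|^2,\qquad f\cdot g_s\le\frac{x_s}{2x_t}\|f\|^2+\frac{x_t}{2x_s}\|g_s\|^2\quad(f\in\{h,g_t\}).$$

By (8), we have

$$\int_0^t\phi(t-s)\frac{x_s}{x_t}\,\mathrm ds=\lambda,\qquad \int_0^tG(s)\frac{x_s}{x_t}\,\mathrm ds=\frac{Av_t}{kx_t}-b\lambda .$$

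After these bounds, the coefficients of $\|h\|^2$ and $\|g_t\|^2$ in (16) are, respectively,

$$(w+b)\lambda-\frac{b\lambda}2-\frac{(w+b)\lambda}2=\frac{w\lambda}2,\qquad -\frac{b\lambda}2-\frac12\Big(\frac{Av_t}{kx_t}-b\lambda\Big)=-\frac{Av_t}{2kx_t}.$$

Moreover, $(w+b)\phi(t-s)+G(s)=H(t,s)$. Thus $b$ drops out, and we are left with

$$\begin{aligned}F_t+e^{-rt}\frac{\|g_t\|^2}{2k}\ge{}& w_t\Psi^{\lambda_t}(q_0)+H(t,0)\,\nabla\Psi^{\lambda_t}(q_0)\cdot p_0\\&+\frac{\xi_t\|g_t\|^2}{2kx_t}-\frac{x_t}2\int_0^tH(t,s)\frac{\|g_s\|^2}{x_s}\,\mathrm ds .\end{aligned}$$

We integrate over $t\in(0,T)$. By Tonelli's theorem and (12), the two terms in the second line have the same integral. That integral is finite because $0\le\xi\le x$. Hence the two terms cancel, and (15) gives (14). ∎

The next statement collects what we need in the stochastic setting. It includes the quadratic case and the force $\zeta$.

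**Corollary 5.** *Suppose that $\kappa<\kappa_{\mathrm c}(r)$, or that $\Psi$ is quadratic and $\kappa<\kappa_{\mathrm q}(r)$. There are a constant $\Theta>1$, depending only on $\kappa$ and $r$, and a function $U\in\mathcal C^1(X)$ with $c\Psi\le U\le C\Psi$, such that*

$$J\ge\Theta\,\Psi(q_0)+\nabla U(q_0)\cdot p_0-C\|\zeta\|^2\qquad(q_0,p_0,\zeta\in X).$$

**Proof.** *Convex case, $\zeta=0$.* Let $k=\kappa_{\mathrm c}(r)$, and let $J_T$ denote the left-hand side of (14). Since $\kappa<k$, Lemma 11(i) gives $J\ge J_T$. Lemma 11(ii) gives

$$\Psi\ge\Psi^{\lambda_t}\ge\frac{\Psi}{1+\kappa\lambda_t},\qquad\text{where}\quad\frac1{1+\kappa\lambda_t}>\frac1{1+k\lambda_t}=x_t\quad(0<t<T).$$

So the function $U$ of Proposition 4 is comparable to $\Psi$. We can take $\Theta=A_0+\int_0^Tw_t(1+\kappa\lambda_t)^{-1}\mathrm dt$, which exceeds $1$ by (13).

*Quadratic case, $\zeta=0$.* The equation decouples in an eigenbasis of the Hessian, and zero eigenvalues do not contribute. It suffices to treat $\Psi(\theta)=k\theta^2/2$ on $\mathbb R$, uniformly in $k\in(0,\kappa]$. Here $q_t=x_tq_0+v_tp_0/k$. With $S=\infty$ in Lemma 2, we get

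$$J=\frac{(2+r)k}2[q^2]\ge(2+r)[x^2]\,\Psi(q_0)+(2+r)[xv]\,q_0p_0 .$$

By (10), the infimum of $(2+r)[x^2]$ over $k\in(0,\kappa]$ exceeds $1$. By (9) and (10), the last term equals $U'(q_0)p_0$ for

$$U:=\frac{(2+r)^2}{(1+r)(4k+r(2+r))}\,\Psi .$$

*General $\zeta$.* Let $q^0$ be the solution with the same initial values and $\zeta=0$. Let $J^0$ be its value of $J_T$ in the convex case, and its value of $J$ in the quadratic case. The lower bounds above apply to $J^0$. We claim that

$$\sqrt{J^0}\le\sqrt J+C\|\zeta\| .$$

In the convex case, Grönwall's inequality gives $\|q_t-q_t^0\|\le C\|\zeta\|$ on $[0,T]$. The claim follows from Minkowski's inequality, since $\sqrt\Psi$ and $\nabla\Psi$ are Lipschitz and $J_T\le J$.

In the quadratic case, $\sqrt J$ is a seminorm of the path. The difference $q-q^0$ solves (5) with zero initial values, so its energy is at most $t\|\zeta\|^2/4$. The claim follows again.

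Consequently, $J\ge(1-\eta)J^0-C\|\zeta\|^2/\eta$ for $\eta\in(0,1)$. We choose $\eta$ with $(1-\eta)\Theta>1$ and multiply $\Theta$ and $U$ by $1-\eta$. ∎

## 3. Keeping momentum

We return to the randomised dynamics. As a Lyapunov function, we use the expected value of $\frac12\|z-\theta_*\|^2$ at the next draw, corrected by a multiple of $\bar U$. This is in the spirit of the perturbed test functions of Kushner (1984).

**Theorem 6.** *Let Assumption 1 hold with $\kappa<\kappa_{\mathrm c}(r)$, or Assumption 2 with $\kappa<\kappa_{\mathrm q}(r)$. Let $(q_t,p_t)_{t\ge0}$ solve (2), and put $R^2:=\|q_0-\theta_*\|^2+\|p_0\|^2$. There are constants $c,C>0$, depending only on $m,\alpha,\nu,L$, such that the following hold.*

*(i) For all $t>0$,*

$$\frac1t\int_0^t\mathbb E\big[\bar\Phi(q_s)-\bar\Phi(\theta_*)\big]\,\mathrm ds\le\frac{C(R^2+\sigma^2)}t+C\sigma^2 .$$

*(ii) If $\bar\Phi(\theta)-\bar\Phi(\theta_*)\ge\frac\mu2\|\theta-\theta_*\|^2$ on $X$ for some $\mu>0$, then for all $t\ge0$,*

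$$\mathbb E\big[\|q_t-\theta_*\|^2+\|p_t\|^2\big]\le\frac C\mu e^{-c\mu t}R^2+\frac{C\sigma^2}{\mu^2}.$$

*(iii) If $\sigma=0$, then almost surely $p_t\to0$ and $q_t$ converges to a minimiser of $\bar\Phi$.*

**Proof.** We may assume that $\theta_*=0$. Put $\zeta_i:=\nabla\Phi_i(0)$ and $\Psi_i(\theta):=\Phi_i(\theta)-\Phi_i(0)-\zeta_i\cdot\theta$. Then $\bar\zeta=0$ and $\bar\Psi=\bar\Phi-\bar\Phi(0)$. While the index equals $i$, the process solves (5) with $(\Psi,\zeta)=(\Psi_i,\zeta_i)$.

For the solution of this fixed-sample equation started at $(q,p)$, let $J_i(q,p)$ be the value of $J$, and let

$$V_i(q,p):=\tfrac12\mathbb E\|z_\tau\|^2=\frac r2\int_0^\infty e^{-rt}\|z_t\|^2\,\mathrm dt .$$

Take $\Theta$ and $U_i$ from Corollary 5. Fix $\eta\in(0,1)$ such that $\delta:=(1-\eta)\Theta-1>0$. Lemma 11(i) implies $\|g_t\|^2\le\kappa\,g_t\cdot q_t$. So, by Young's inequality, the last term in (6) is at most $\eta J_i+C\|\zeta_i\|^2$. Hence

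$$V_i(q,p)\le\tfrac12\|z\|^2+\Psi_i(q)-(1-\eta)J_i(q,p)-\frac{\zeta_i\cdot z}r+C\|\zeta_i\|^2 .\tag{17}$$

We apply Corollary 5 and average over $i$. This gives

$$\bar V(q,p)-\tfrac12\|z\|^2+(1-\eta)\nabla\bar U(q)\cdot p\le-\delta\bar\Psi(q)+C\sigma^2 .\tag{18}$$

Define $W(q,p,i):=V_i(q,p)+r(1-\eta)\bar U(q)\ge0$, and let $\mathcal L$ be the extended generator of $(q_t,p_t,i(t))$; see Davis (1993). Along the $i$-th flow, $V_i$ has derivative $rV_i-\frac r2\|z\|^2$. The draws contribute $r(\bar V-V_i)$. Thus $\mathcal LW$ is $r$ times the left-hand side of (18), and

$$\mathcal LW\le-r\delta\bar\Psi(q)+C\sigma^2 .\tag{19}$$

From (17) and Corollary 5, we also have

$$c\bar\Psi(q)\le W(q,p,i)\le C\big(\|q\|^2+\|p\|^2+\|\zeta_i\|^2\big).\tag{20}$$

The vector fields are globally Lipschitz, so on bounded time intervals the process stays in a deterministic bounded set. Dynkin's formula therefore applies. Since $\mathbb E\|\zeta_{i(t)}\|^2=\sigma^2$ for all $t$, assertion (i) follows from (19) and (20).

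For (ii), note that $\mu\le\kappa$ and

$$\mathcal L\|p\|^2\le-\|p\|^2+2\kappa^2\|q\|^2+2\|\zeta_i\|^2 .$$

The function $W':=W+\frac{r\delta\mu}{8\kappa^2}\|p\|^2$ satisfies the upper bound in (20), and $W'\ge c\mu(\|q\|^2+\|p\|^2)$. Moreover,

$$\mathcal LW'\le-c\mu\big(\|q\|^2+\|p\|^2\big)+C\big(\sigma^2+\|\zeta_i\|^2\big).$$

Hence $\frac{\mathrm d}{\mathrm dt}\mathbb EW'\le-c\mu\,\mathbb EW'+C\sigma^2$ along the process. Grönwall's inequality gives (ii).

Now let $\sigma=0$. By (19), $W(q_t,p_t,i(t))+r\delta\int_0^t\bar\Psi(q_s)\,\mathrm ds$ is a non-negative supermartingale. So, almost surely, $W(q_t,p_t,i(t))$ converges and $\int_0^\infty\bar\Psi(q_s)\,\mathrm ds<\infty$.

Since $\|\nabla\Psi_i\|^2\le2\kappa N\bar\Psi$, the force is square integrable in time. Variation of constants, as in (7), gives $p_t\to0$. The function $t\mapsto\bar\Psi(q_t)^{1/2}$ is then Lipschitz and square integrable. Hence $\bar\Psi(q_t)\to0$, and so $\bar U(q_t)\to0$.

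Along each fixed-sample flow, the energy $E_i:=\frac12\|p\|^2+\Psi_i(q)$ does not increase, and $\|\dot z\|^2\le2\kappa E_i$. Therefore $\big|\sqrt{2V_i}-\|z\|\big|\le C\sqrt{E_i}$, and the right-hand side tends to $0$ along the process. We conclude that $\|q_t-\theta_*\|$ converges almost surely.

We finish with the argument of Opial (1967). Every minimiser of $\bar\Phi$ is a zero of every $\Psi_i$, so it can play the role of $\theta_*$. Almost surely, $\|q_t-\theta\|$ thus converges for all $\theta$ in a countable dense set of minimisers, and hence for all minimisers. The bounded path $(q_t)$ has a cluster point, which is a minimiser because $\bar\Psi(q_t)\to0$. The distance to this point converges, so it converges to $0$. ∎

The randomness of the draws is essential here. Identify $\mathbb R^2$ with $\mathbb C$, and let $\kappa=1+\varpi^2$ with $\varpi>0$. The circular orbit $q_t=e^{\mathrm i\varpi t}$ solves $\ddot q+\dot q+\kappa(a_t\cdot q)a_t=0$ if $a_t$ is the unit vector in the direction of $(\varpi^2-\mathrm i\varpi)q_t$. So adversarially chosen least squares data can prevent convergence for every $\kappa>1$.

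## 4. Too much momentum

In this section, we show that Theorem 6 is sharp. The example in Subsection 1.2 concerns a particle at rest. In high dimensions, a freshly drawn data vector is almost orthogonal to the previous ones, so it finds the particle almost at rest. Each draw also changes $\|z\|^2$ by only a small fraction. This turns growth in mean square into almost sure growth.

Let $\ell(u):=u_+^2/2$ and $\kappa_*:=\kappa_{\mathrm c}(r)$ in the convex case. Let $\ell(u):=u^2/2$ and $\kappa_*:=\kappa_{\mathrm q}(r)$ in the quadratic case. For $0\le\mu<\kappa$, we consider the $N=2^K$ potentials

$$\Phi_a(\theta):=(\kappa-\mu)\,\ell(a\cdot\theta)+\frac\mu2\|\theta\|^2,\qquad a\in\{-K^{-1/2},K^{-1/2}\}^K .\tag{21}$$

They have $\kappa$-Lipschitz gradients and the common minimiser $0$. Their mean is a positive multiple of $\|\theta\|^2$. For uniformly distributed $a$, we have

$$\mathbb E(a\cdot\theta)^2=2\,\mathbb E(a\cdot\theta)_+^2=\frac{\|\theta\|^2}K,\qquad\mathbb E(a\cdot\theta)^4\le\frac{3\|\theta\|^4}{K^2}.\tag{22}$$

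We use the coordinates $(z,p)$ and write $\Xi:=\|z\|^2+\|p\|^2$. The vector fields are Lipschitz and positively homogeneous. Hence, away from the origin,

$$\Big|\frac{\mathrm d}{\mathrm dt}\log\Xi_t\Big|\le C .\tag{23}$$

### 4.1 A single draw

Let $\mu=0$ and $\kappa>1/4$. Denote by $(Z_t(z,p),P_t(z,p))$ the flow of (5) on $\mathbb R$ for $\Psi=\kappa\ell$ and $\zeta=0$. Both $\frac12Z^2+\Psi$ and $\frac12P^2+\Psi$ are non-increasing along it. Thus $Z_t^2+P_t^2\le C(z^2+p^2)$.

When this flow starts from $(1,0)$, we have $J=\frac\kappa2(2+r)[x^2]$ with $k=\kappa$. Here $S=T(\kappa)$ in the convex case and $S=\infty$ in the quadratic case. By (6) and Lemma 2,

$$\Delta:=\mathbb EZ_\tau(1,0)^2-1=\kappa\big(1-(2+r)[x^2]\big)\quad\text{has the sign of }\kappa-\kappa_* .\tag{24}$$

Let $(z^+,p^+)$ be the state reached from $(z,p)\in X^2$ by drawing $a$ and following its flow for the time $\tau$. The components along $a$ follow the scalar flow. Orthogonally to $a$, the vector $z$ is unchanged and $p$ is multiplied by $e^{-\tau}$.

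**Lemma 7.** *Let $\mu=0$ and $\kappa\ge\kappa_*$. The following hold with constants independent of $K$.*

*(i) We have $\mathbb E\|z^+\|^2\le\|z\|^2+C\Xi/K$ and $\mathbb E\|p^+\|^2\le\frac r{2+r}\|p\|^2+C\Xi/K$.*

*(ii) Let $z\ne0$ and $u:=a\cdot z/\|z\|$. Then $\|z^+\|^2\ge(1+D)\|z\|^2$ for a random variable $D$ with $-u^2\le D\le Cu^2$. For every $\varepsilon>0$, there is a constant $M_\varepsilon$ such that*

$$\mathbb ED\ge\frac1K\Big(\frac\Delta2-\varepsilon-M_\varepsilon\frac{\|p\|^2}{\|z\|^2}\Big).$$

*(iii) We have $\|z^+\|\ge\rho\|z\|$ for a random variable $\rho\in[0,1]$ with $\mathbb E[\log^2\rho\mid a]\le C$.*

**Proof.** Assertion (i) follows from the bound on the scalar flow, (22), and $\mathbb Ee^{-2\tau}=r/(2+r)$.

For (ii), put $u':=a\cdot p/\|z\|$. Then $\|z^+\|^2/\|z\|^2=1-u^2+Z_\tau(u,u')^2$. We take

$$D:=\min\{Z_\tau(u,u')^2,\ Z_\tau(u,0)^2\}-u^2 .$$

Let $f(u,u')$ be the expectation of this minimum with respect to $\tau$. The function $f$ is continuous, non-negative and positively homogeneous of degree two. Hence

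$$f(u,u')\ge f(u,0)-\varepsilon u^2-M_\varepsilon u'^2 .$$

Indeed, continuity gives this when $|u'|/|u|$ is small, and otherwise the right-hand side is non-positive for large $M_\varepsilon$. Since $\Delta\ge0$, we have $f(u,0)\ge u^2+\Delta u_+^2$ in both cases. Now (22) gives (ii).

For (iii), consider the scalar flow. In the convex case, the position is positive on at most one time interval, because a particle that leaves $(0,\infty)$ is never pushed back. Let $t_1<t_2$ be the endpoints of this interval. In the quadratic case, put $t_1=0$ and $t_2=\infty$. Between these times, $Z$ solves the oscillator equation. Thus

$$Z_t=Z^*e^{-(t-t_1)/2}\cos(\omega t+\vartheta),\qquad Z^*\ge|Z_0|,$$

where $Z^*$ and $\vartheta$ depend only on the initial values.

Before $t_1$ and after $t_2$, the function $Z$ is constant. If $t_2<\infty$, then $\dot Z_{t_2}=0$, which forces $|\cos(\omega t_2+\vartheta)|=\omega/\sqrt\kappa$. If there is no such interval, $Z$ is constant and we take $\vartheta=0$. In every case,

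$$|Z_\tau|\ge\rho|Z_0|,\qquad\rho:=\frac\omega{\sqrt\kappa}\,e^{-\tau/2}|\cos(\omega\tau+\vartheta)|\le1 .$$

This implies $\|z^+\|\ge\rho\|z\|$. Since $\log^2|\cos|$ is periodic and locally integrable, the expectation of $\log^2\rho$ with respect to $\tau$ is bounded uniformly in $\vartheta$. ∎

### 4.2 Longtime behaviour

We now iterate over the times $0=\tau_0<\tau_1<\cdots$ of the draws. We first keep $\mu=0$.

**Lemma 8.** *Let $\mu=0$, $\kappa>\kappa_*$, and let $K$ be sufficiently large. There is $c_K>0$ such that, for every non-zero initial state, $\liminf_{n\to\infty}\frac1n\log\Xi_{\tau_n}\ge c_K$ almost surely.*

**Proof.** As long as $z=0$, we have $q\ne0$. Each draw then satisfies $a\cdot q>0$ with probability at least $2^{-K}$. After such a draw, $z^+\ne0$ almost surely, by the formula for $Z_t$ above. By Lemma 7(iii), $z$ stays non-zero at all later draws. So we may assume that $z_0\ne0$.

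Put $\chi:=\|p\|^2/\Xi$. For $\chi\le1/2$, we use Lemma 7(ii) with $\varepsilon=\Delta/4$. For $\chi>1/2$, we use $\mathbb ED\ge-1/K$. Together, these give a constant $M>0$, independent of $K$, such that

$$\mathbb ED\ge\frac1K\Big(\frac\Delta4-M\chi\Big).$$

Let $Y:=D-D^2$ if $u^2\le1/2$, and $Y:=2\log\rho$ otherwise. Since $\log(1+D)\ge D-D^2$ for $D\ge-1/2$, we have $\log(\|z^+\|^2/\|z\|^2)\ge Y$. By Lemma 7, $\mathbb EY^2\le C$. Using $|D|\le Cu^2$, $\mathbb P(u^2>1/2)\le4\mathbb Eu^4$ and (22), we also get

$$\mathbb EY\ge\mathbb ED-C\,\mathbb Eu^4\ge\frac1K\Big(\frac\Delta4-M\chi\Big)-\frac C{K^2}.$$

On the other hand, Lemma 7(i) gives

$$\mathbb E\log\frac{\Xi^+}\Xi\le\frac{\mathbb E\,\Xi^+}\Xi-1\le-\frac{2\chi}{2+r}+\frac CK .$$

Choose $\beta:=M(2+r)/(2K)$. Then the terms in $\chi$ cancel, and

$$\mathbb E\Big[Y-\beta\log\frac{\Xi^+}\Xi\Big]\ge\frac\Delta{4K}-\frac C{K^2}=:c_K .$$

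For large $K$, we have $c_K>0$ and $\beta<1$. By (23), the variable in brackets has a uniformly bounded second moment. Lemma 12 therefore gives

$$\liminf_{n\to\infty}\frac1n\big(\log\|z_{\tau_n}\|^2-\beta\log\Xi_{\tau_n}\big)\ge c_K$$

almost surely. The claim follows from $\|z\|^2\le\Xi$. ∎

A compactness argument now allows us to make every potential strongly convex. We also settle the boundary case.

**Theorem 9.** *Consider Assumption 1 with $\kappa_*=\kappa_{\mathrm c}(r)$, or Assumption 2 with $\kappa_*=\kappa_{\mathrm q}(r)$.*

*(i) If $\kappa>\kappa_*$, there are strongly convex potentials with the common minimiser $0$ that satisfy the assumption and for which, whenever $(q_0,p_0)\ne0$,*

$$\liminf_{t\to\infty}\frac1t\log\big(\|q_t\|+\|p_t\|\big)>0\qquad\text{almost surely}.$$

*(ii) The bound in Theorem 6(i) holds with a constant depending only on $m,\alpha,\nu,L$ if and only if $\kappa<\kappa_*$.*

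**Proof.** For (i), fix $K$ as in Lemma 8. By (23), we have $|\log(\Xi_{\tau_n}/\Xi_0)|\le C\tau_n$, and the variables $\tau_n/n$ are uniformly integrable. So Fatou's lemma and Lemma 8 show the following. For $\mu=0$ and each initial state with $\Xi_0=1$, there is an $n$ with $\mathbb E\log\Xi_{\tau_n}>1$.

By dominated convergence, this expectation is jointly continuous in the initial state and in $\mu$. Compactness gives some $\mu>0$, a finite open cover $O_1,\dots,O_l$ of the sphere $\{\Xi=1\}$, and integers $n_1,\dots,n_l$. For the potentials (21) with this $\mu$, they satisfy $\mathbb E\log\Xi_{\tau_{n_j}}>1$ whenever the initial state lies in $O_j$.

We divide the draws into consecutive blocks. At the start of a block, we take the first $j$ for which the normalised state lies in $O_j$, and we let the block consist of $n_j$ draws. By homogeneity, the increment of $\log\Xi$ over a block has conditional mean at least $1$. Its conditional second moment is bounded, by (23). By Lemma 12, $\log\Xi$ grows at least linearly in the number of blocks.

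Almost surely, the first $n$ blocks take time $O(n)$, and the $n$-th block takes time $o(n)$. Together with (23), this proves (i).

For (ii), one direction is Theorem 6. The class of problems grows with $\kappa$, so it remains to refute the bound for $\kappa=\kappa_*$. Take (21) with $\mu=0$, $\|q_0\|=1$ and $p_0=0$. Suppose that the bound holds, and allow $C$ to depend on its constant. We have $\sigma=0$ and $\bar\Phi(\theta)\ge\kappa\|\theta\|^2/(4K)$. The compensation formula for the Poisson process then gives

$$\sum_{n\ge1}\mathbb E\|q_{\tau_n}\|^2=r\int_0^\infty\mathbb E\|q_t\|^2\,\mathrm dt\le CK .$$

Since $\Xi\le2\|q\|^2+3\|p\|^2$, Lemma 7(i) shows for large $K$ that

$$\mathbb E\|p_{\tau_{n+1}}\|^2\le\frac{1+r}{2+r}\,\mathbb E\|p_{\tau_n}\|^2+\frac CK\,\mathbb E\|q_{\tau_n}\|^2 .$$

Hence $\sum_n\mathbb E\|p_{\tau_n}\|^2\le C$ and $\sum_n\mathbb E\|z_{\tau_n}\|^2\le CK$. In particular, $\mathbb E\|z_{\tau_n}\|^2\to0$. Summing the estimate of Lemma 7(ii), with $\Delta=0$, we obtain

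$$1=\|z_0\|^2\le\frac1K\sum_{n\ge0}\big(\varepsilon\,\mathbb E\|z_{\tau_n}\|^2+M_\varepsilon\,\mathbb E\|p_{\tau_n}\|^2\big)\le C\Big(\varepsilon+\frac{M_\varepsilon}K\Big).$$

Choosing first $\varepsilon$ small and then $K$ large gives a contradiction. ∎

### 4.3 Choice of mass and learning rate

Finally, we return to the original parameters. For given $\alpha$ and $L$, we call $(m,\nu)$ *safe* for one of the two classes if $\kappa<\kappa_*$. By Theorem 9(ii), this is equivalent to the validity of the dimension-free bound on that class.

**Corollary 10.**

*(i) Under Assumption 1, $(m,\nu)$ is safe for all $\nu>0$ if and only if $mL\le\kappa_0\alpha^2$.*

*(ii) Under Assumption 2, $(m,\nu)$ is safe for all $\nu>0$ if and only if $mL<(3+2\sqrt2)\alpha^2$. Otherwise, it is unsafe exactly when $r$ lies in the closed interval between the roots of $r^2-(\kappa-3)r+2$.*

*(iii) Under either assumption, $(m,\nu)$ is safe for all $m>0$ if and only if $\nu\le\alpha/L$.*

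**Proof.** (i) For the squared hinge with $\kappa=\kappa_0$, the function $Z_t(1,0)$ decreases from $1$ to $-1$ on $[0,T(\kappa_0)]$ and is constant afterwards. So $\Delta<0$, and (24) gives $\kappa_0<\kappa_{\mathrm c}(r)$ for all $r>0$. If $k>\kappa_0$, the left-hand side of (4) exceeds the right-hand side at $r=0$. By continuity, $k>\kappa_{\mathrm c}(r)$ for small $r$.

(ii) This follows from $\kappa_{\mathrm q}(r)=r+3+2/r$, whose minimum is attained at $r=\sqrt2$.

(iii) We first show that $r<\kappa_{\mathrm c}(r)$. This is clear for $r\le1/4$. Otherwise, $T(r)>\pi/(2\sqrt r)$, so $e^{(1+r)T(r)}>(rT(r))^2/2>r$. The left-hand side of (4) at $k=r$ is then smaller than $1+r$, as required. Hence

$$1<\frac{\kappa_{\mathrm c}(r)}r<\frac{\kappa_{\mathrm q}(r)}r=1+\frac3r+\frac2{r^2}.$$

As $m$ varies, $r$ runs through $(0,\infty)$, while $\kappa/r=L\nu/\alpha$ stays fixed. The claim follows. ∎

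Jin et al. (2022, Section 4.1) argue heuristically that their semi-implicit scheme admits the step-size $h\simeq\alpha/L$ for every mass. Part (iii) is an exact counterpart of this rule for the continuous-time process.

Parts (i) and (ii) show that quadratic models can mislead. On quadratics, every mass becomes safe when the draws are rare enough. On general convex problems, rare draws are the least favourable regime.

## 5. Conclusions

We have determined for which masses and learning rates the stochastic gradient-momentum process is stable on all smooth convex finite sums. Stability does not require the mass to vanish. It requires $mL/\alpha^2$ to lie below the explicit curve (4). Beyond that curve, the process can diverge almost surely, even if all potentials are strongly convex and share their minimiser. Quadratic potentials obey a second, larger threshold.

Our thresholds are worst-case statements, and the divergent examples need a large dimension and a small strong convexity parameter. We have not determined the stability region for a prescribed dimension or condition number. Our proofs also rely on exponential waiting times. It is natural to ask whether the proximal comparison extends to deterministic waiting times and to discrete schemes that reuse their batches.

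## Appendix A. Auxiliary results

**Lemma 11.** *Let $\Psi:X\to\mathbb R$ be convex with $\kappa$-Lipschitz gradient, $\Psi(0)=0$ and $\nabla\Psi(0)=0$.*

*(i) For all $\theta\in X$,*

$$\|\nabla\Psi(\theta)\|^2\le2\kappa\Psi(\theta),\qquad\theta\cdot\nabla\Psi(\theta)\ge\Psi(\theta)+\frac{\|\nabla\Psi(\theta)\|^2}{2\kappa}.$$

*In particular, $\sqrt\Psi$ is Lipschitz with constant $\sqrt{\kappa/2}$.*

*(ii) For $\lambda>0$, we have $\Psi^\lambda\in\mathcal C^1(X)$. With $h:=\nabla\Psi^\lambda(\theta)$, the minimiser in the definition of $\Psi^\lambda(\theta)$ is $y=\theta-\lambda h$, and $h=\nabla\Psi(y)$. Moreover,*

$$\|h\|\le\|\nabla\Psi(\theta)\|,\qquad\frac{\Psi(\theta)}{1+\kappa\lambda}\le\Psi^\lambda(\theta)\le\Psi(\theta).$$

**Proof.** For all $\theta,\theta'\in X$, we have

$$\Psi(\theta')\ge\Psi(\theta)+\nabla\Psi(\theta)\cdot(\theta'-\theta)+\frac{\|\nabla\Psi(\theta')-\nabla\Psi(\theta)\|^2}{2\kappa};$$

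see Nesterov (2004, Theorem 2.1.5). Setting either point equal to $0$ gives (i).

The differentiability of $\Psi^\lambda$ and the formula $h=(\theta-y)/\lambda$ are due to Moreau (1965). The identity $h=\nabla\Psi(y)$ is the optimality condition for $y$. Monotonicity of $\nabla\Psi$ gives $(\nabla\Psi(\theta)-h)\cdot h\ge0$, and hence the bound on $\|h\|$. The inequality $\Psi^\lambda\le\Psi$ is immediate. Finally, smoothness and $\|h\|^2\le2\kappa\Psi(y)$ give

$$\Psi(\theta)\le\Psi(y)+\lambda\|h\|^2+\frac{\kappa\lambda^2}2\|h\|^2\le(1+\kappa\lambda)\Big(\Psi(y)+\frac\lambda2\|h\|^2\Big)=(1+\kappa\lambda)\Psi^\lambda(\theta).\qquad∎$$

**Lemma 12.** *Let $(Y_n)_{n\ge1}$ be adapted to a filtration $(\mathcal F_n)_{n\ge0}$. Suppose that $\mathbb E[Y_n\mid\mathcal F_{n-1}]\ge c_0$ for a constant $c_0$, and that $\sup_n\mathbb EY_n^2<\infty$. Then $\liminf_{n\to\infty}\frac1n\sum_{j\le n}Y_j\ge c_0$ almost surely.*

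**Proof.** The martingale $\sum_{j\le n}(Y_j-\mathbb E[Y_j\mid\mathcal F_{j-1}])/j$ is bounded in $L^2$, so it converges almost surely. The claim follows from Kronecker's lemma. ∎
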